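# On the overestimation of Lasso risk due to rescaling before cross-validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Features are routinely rescaled before a Lasso fit, and their scales are often estimated before the data are split into folds. Moscovich and Rosset showed that this biases cross-validation, but the effect is generally considered minor.

We determine the largest order by which it can inflate the validation error, relative to the true risk, for sub-Gaussian data. We consider $n$ training points, $m\le n$ validation points and $p$ features, with $p/n\to\infty$ and $(\log p)^3/n\to0$. (i) In a Gaussian model with fixed pairwise correlation $\rho$, a fixed number $K$ of folds and a small penalty, the ratio of the two errors converges in probability to $(1-\rho+\rho/K)^{-2}$. This approaches $K^2$ as $\rho\to1$. (ii) Over sub-Gaussian distributions and penalties, the worst-case ratio has exact order $(n/m)\log(p/n)$. No predictor with at most $n$ nonzero coefficients exceeds this order, even if it is chosen using the validation responses. (iii) In a mixture of two Gaussians, rescaling before $K$-fold cross-validation multiplies the risk of the selected model by at least a constant times $\log(p/n)$. All our examples are nearly noiseless, and the results concern ratios of errors that both tend to zero.

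## 1. Introduction

Cross-validation is reliable because the fitted predictor is independent of the points on which it is evaluated. A transformation learned from the whole data set breaks this independence, even if it never uses the responses. Moscovich and Rosset (2022) demonstrated the resulting bias for three common transformations.

The mildest of these divides each feature by its empirical scale before a Lasso regression. They proved that the bias is positive for a noiseless, coordinatewise simplification of the Lasso. They studied the Lasso itself by simulation, with independent features, and found a small loss in model selection. Their work leaves open how large either effect can be.

There is a natural reason to expect both to be small. For light-tailed features with $\log p=o(n)$, all the estimated scales are simultaneously close to their population values. Removing a fold barely changes the transformation.

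In this paper we show that this does not control the relative error of cross-validation. When many features are nearly interchangeable, small differences between their scales decide which of them the Lasso uses. Features that happen to be small on the validation set are favored. The Lasso averages many such features, which removes their independent noise but retains their common deficit on the validation set.

Section 2 fixes the notation. Section 3 gives exact limits for equicorrelated Gaussian features. Section 4 constructs examples in which the ratio of validation error to generalization error diverges. Section 5 shows that the cost in model selection can also diverge. Section 6 gives an upper bound that matches the examples of Section 4. The proofs are in the appendix.

### 1.1 Motivation

Recent benchmarks rank rescaling among the least harmful forms of leakage. Roth (2026) found a negligible effect across 2,047 tabular classification data sets, with a median of 18 features. Sharma (2026) also found a small average effect. Our results identify a setting to which these findings do not extend: accurate prediction by the Lasso from many redundant measurements. The examples involve no outliers, rare categories or heavy tails.

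### 1.2 Related works

The closest work is that of Moscovich and Rosset (2022, Sections 5.2 and 6), whose rescaling rule and model-selection pipelines we adopt. Hornung et al. (2015) studied preprocessing outside the cross-validation loop empirically. Ballout et al. (2020) showed a failure of cross-validation for the adaptive Lasso, whose penalty weights depend on the responses. Larsson and Wallin (2025) studied how normalization affects shrinkage. Hebiri and Lederer (2013) and Dalalyan et al. (2017) analyzed Lasso prediction with correlated designs. We are not aware of an earlier limit theorem or sharp worst-case bound for the effect of preliminary rescaling on the validation error of the Lasso.

Several ingredients of our proofs are borrowed. The observation that top-ranked columns jointly carry a trace of the rows used to rank them underlies the attack of Bafna and Ullman (2017). That vectors in the kernel of a random matrix have spread-out coordinates goes back to Kashin (1977). We derive a weighted version from Gordon (1988). The upper bound in Section 6 is a standard covering argument, and our contribution there is to show that the rescaled Lasso attains it.

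## 2. Notation and definitions

We observe $N=n+m$ independent copies of $(\mathbf x,y)$. The first $n$ form the training set, with response vector $Y$ and design matrix $X$ whose columns are $X_j$. The rest form the validation set, with response vector $Y'$ and design matrix $X'$.

### 2.1 The rescaled Lasso

Feature $j$ is divided by
$$
w_j=\Big(\frac1N\sum_{i=1}^N x_{ij}^2\Big)^{1/2},
$$
and the Lasso is fitted to the rescaled training set. As in Moscovich and Rosset (2022), there is no centering and no intercept. In the original units the predictor is $\mathbf x\mapsto\mathbf x b$, where $b$ minimizes
$$
\frac1{2n}\|Y-Xb\|^2+\lambda\sum_j w_j|b_j|,\qquad\lambda>0. \tag{1}
$$
Our $\lambda$ is theirs divided by $n$. There is always a minimizer with at most $n$ nonzero coefficients (see Tibshirani, 2013). We take such a minimizer, chosen by any rule that depends only on the rescaled training set and $\lambda$.

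### 2.2 The size of the bias

The validation and generalization errors are
$$
e_{\rm val}=\frac1m\|Y'-X'b\|^2,\qquad e_{\rm gen}=\mathbb E_{\mathbf x,y}(y-\mathbf xb)^2 .
$$
They refer to the same fitted predictor, so the usual bias from training on fewer than $N$ points plays no role. Moscovich and Rosset study the expected difference of these errors. We study their ratio, in probability.

All limits are taken as $n\to\infty$, under the standing assumption
$$
m\le n,\qquad p/n\to\infty,\qquad(\log p)^3/n\to0. \tag{A}
$$
We write $L=\log(p/n)$. The abbreviation "whp" means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $n,m,p$ and may change from line to line.

## 3. Main example: equicorrelated Gaussian features

**Sampling distribution:** Let $y,v_1,\dots,v_p$ be independent standard Gaussians, and set
$$
x_j=y+\tau v_j,\qquad j=1,\dots,p. \tag{2}
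$$
The features have equal variances and pairwise correlation $\rho=1/(1+\tau^2)$. This is a Gaussian linear model with all coefficients equal to $1/(p+\tau^2)$ and noise variance $\tau^2/(p+\tau^2)$.

**Preprocessing:** Each feature is rescaled using all $N$ observations.

**Predictor:** The Lasso (1).

### 3.1 Analysis

**Theorem 1.** *Assume (A) and model (2) with fixed $\rho\in(0,1)$. Suppose that $n/N\to\theta<1$ and $\lambda\sqrt{n/(2L)}\to\ell\in[0,\infty)$. Put*
$$
\kappa=\Big(\frac{1-\rho}{1-\rho\theta(3-\rho)/2}\Big)^{1/2}.
$$
*Then, in probability,*
$$
\frac{\rho n}{2L}\,e_{\rm val}\to(\ell+\kappa)^2,
\qquad
\frac{\rho n}{2L}\,e_{\rm gen}\to\{\ell+(1-\rho\theta)\kappa\}^2 .
$$

The limiting ratio exceeds one for every $\ell$. It is largest at $\ell=0$, which is also where both errors are smallest. Applying the theorem to each fold gives the following.

**Corollary 2.** *Assume (A) and model (2). Fix $K\ge2$ and $\rho\in(0,1)$, and let $\lambda=o(\sqrt{L/n})$. The $K$-fold cross-validation error, divided by the generalization error of any of the $K$ fitted predictors, converges in probability to*
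$$
(1-\rho+\rho/K)^{-2}.
$$

For ten folds, the limit is about $3.3$ at $\rho=0.5$, about $28$ at $\rho=0.9$ and about $84$ at $\rho=0.99$.

**Remark 1 (consistent preprocessing).** Here $\max_j|w_j-\sqrt{1+\tau^2}|\to0$ in probability. Uniform consistency of the estimated scales therefore does not imply that $e_{\rm val}/e_{\rm gen}\to1$.

**Remark 2 (asymptotics).** Both errors are of order $L/n$, so their difference tends to zero. The proof discards terms of relative order $L^{-1/2}$. The limits may thus be approached slowly, and the numbers above are not finite-sample predictions.

## 4. Additional examples

For a fixed number of folds, the ratio in Theorem 1 stays bounded. The Lasso favors features that overstate $y$ on the training set, and this increases the true risk as well. We can remove that increase by making about half of the observations exact.

**Sampling distribution:** Let $\eta\sim\mathrm{Bernoulli}(1/2)$ be independent of $y,v_1,\dots,v_p$, and set
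$$
x_j=y+\tau\eta v_j,\qquad j=1,\dots,p. \tag{3}
$$
This is a mixture of two centered Gaussian distributions.

**Preprocessing and predictor:** As in Section 3.

**Theorem 3.** *Assume (A), and let $\tau=1/n$ and $0<\lambda\le n^{-3}$. There is an absolute constant $c>0$ such that the following hold whp.*

*(a) In the Gaussian model (2), for $m\ge1$,*
$$
\frac{e_{\rm val}}{e_{\rm gen}}\ge c\min\Big\{\frac nm L,\ \frac{n^2}{m^2}\Big\}.
$$

*(b) In the mixture model (3), if $m\to\infty$,*
$$
\frac{e_{\rm val}}{e_{\rm gen}}\ge c\,\frac nm L .
$$

**Remark 3 (leave-one-out).** For $m=1$, part (a) gives a ratio of at least $cn\log(p/n)$ with Gaussian data. A single unlabeled observation, used only to compute the scales, is responsible for this factor.

## 5. Impact on model selection

We compare two ways of choosing $\lambda$ by $K$-fold cross-validation.

- **Correct pipeline:** in each split, the scales are computed from the training folds.
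- **Incorrect pipeline:** the scales are computed once, from all $N$ observations.

Each pipeline picks a minimizer of its cross-validation error, then rescales and refits using all $N$ observations. The two pipelines therefore choose from the same family of final predictors.

**Sampling distribution:** Take model (3) with $\tau=1$ and add one feature,
$$
x_0=y+\delta(1-\eta)v_0, \tag{4}
$$
where $v_0$ is another independent standard Gaussian.

**Theorem 4.** *Fix $K\ge2$, let $N=Km$ and assume (A). Let $\lambda$ range over $\{2^{-i}:0\le i\le I\}$, where $\log_2N\le I\le N$. There are constants $c_0,c,C>0$, depending only on $K$, such that in model (3)–(4) with $\tau=1$ and $\delta^2=c_0L/N$, the final predictors satisfy whp*
$$
e_{\rm gen}^{\rm correct}\le\frac CN,\qquad e_{\rm gen}^{\rm incorrect}\ge\frac{c\log(p/n)}N .
$$

With a small penalty, the Lasso averages the features $x_1,\dots,x_p$ and has risk $O(1/N)$. With a larger penalty it uses only $x_0$ and has risk of order $\delta^2$. The incorrect pipeline inflates the apparent error of the first predictor enough to reverse their ranking.

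## 6. A generic upper bound

Call the distribution of $(\mathbf x,y)$ *sub-Gaussian* if every linear form $f$ in $(\mathbf x,y)$ has a finite second moment and satisfies
$$
\mathbb E\exp(f)\le\exp(\mathbb Ef^2). \tag{5}
$$
All the models above satisfy (5). In each of them, $f$ is an equal mixture of two centered Gaussians whose variances are at most $2\mathbb Ef^2$.

**Proposition 5.** *Let $1\le m\le n\le p$ and assume (5). With probability at least $1-e^{-n}$, every $b$ with at most $n$ nonzero coefficients satisfies*
$$
e_{\rm val}\le C\,\frac nm\log\Big(\frac{ep}n\Big)\,e_{\rm gen},
$$
*where $C$ is an absolute constant.*

This bound also covers an adversary who sees the validation responses and chooses $b$ to maximize the ratio. Using Theorem 3(a) when $m\le n/L$ and Theorem 3(b) otherwise, we find that ordinary rescaling matches that adversary up to a constant.

**Corollary 6.** *Assume (A) and $m\ge1$. For every sequence of sub-Gaussian distributions and penalties, the rescaled Lasso satisfies $e_{\rm val}\le C(n/m)L\,e_{\rm gen}$ whp. For some such sequence it satisfies $e_{\rm val}/e_{\rm gen}\ge c(n/m)L$ whp. The constants are absolute.*

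## 7. Conclusion

Under assumption (A), our findings are as follows.

1. With equicorrelated Gaussian features, preliminary rescaling can make $K$-fold cross-validation overstate the risk of the Lasso by a factor arbitrarily close to $K^2$.
2. For sub-Gaussian data, the worst-case factor has order $(n/m)\log(p/n)$. It grows as the validation set shrinks.
3. The risk of the selected model can increase by an unbounded factor, for any fixed number of folds.

Estimating the scales within each training fold avoids these effects.

Our examples are nearly noiseless, and we do not claim such factors at a fixed signal-to-noise ratio. We have also not addressed underestimation of the risk. For Gaussian data with $m\gg n/L$, our bounds place the worst case between the orders $(n/m)^2$ and $(n/m)L$. Its exact order remains open.

## Appendix. Technical proofs

We use three published results. Here $\Phi$ and $\varphi$ are the standard Gaussian distribution function and density.

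**(T1) Quantile coupling** (Komlós, Major and Tusnády, 1975; see Mason and Zhou, 2012). Let $Q\sim\chi^2_k$ have distribution function $F_k$. Put $\chi=(Q-k)/\sqrt{2k}$ and $\zeta=\Phi^{-1}(F_k(Q))$. For large $k$, we have $|\chi-\zeta|\le C(1+\chi^2)/\sqrt k$ whenever $|\chi|\le\sqrt k/C$.

**(T2) Wendel (1962).** The convex hull of $M$ independent uniform points on the unit sphere of $\mathbb R^r$ misses the origin with probability $\Pr\{\mathrm{Bin}(M-1,1/2)<r\}$.

**(T3) Gordon (1988).** Let $\tilde Z$ be an $r\times p$ standard Gaussian matrix, $\mathcal U$ a closed set of unit vectors and $\gamma\sim\mathcal N(0,I_p)$. With probability at least $1-e^{-x^2/2}$,
$$
\min_{u\in\mathcal U}\|\tilde Zu\|\ge\sqrt{r-1}-\mathbb E\sup_{u\in\mathcal U}\langle\gamma,u\rangle-x .
$$

### Common setup

We treat models (2) and (3) together, with $\tau$ bounded above and with $\eta\equiv1$ in model (2). In the mixture model we also allow $m=0$, meaning that the scales are computed from the training set alone. We condition on all the $y_i$ and $\eta_i$.

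Let $Y_1$ be $Y$ with the rows having $\eta_i=0$ set to zero, and let $Y_0=Y-Y_1$. Let $V_j=(\eta_iv_{ij})_{i\le n}$, and let $V$ have columns $V_1,\dots,V_p$. Primes denote the validation counterparts. Put
$$
h=\|Y_1\|,\quad h'=\|Y_1'\|,\quad g_j=\langle Y_1,V_j\rangle/h,\quad g_j'=\langle Y_1',V_j'\rangle/h' .
$$
If $h'=0$, let the $g_j'$ be auxiliary independent standard Gaussians. Whp $h\asymp\sqrt n$ and $h'=O(\sqrt n)$.

We decompose the training columns as
$$
X_j=\alpha_jY+\tau Z_j,
$$
where $Z_j$ is a standard Gaussian vector in a subspace $H\subset\mathbb R^n$.

- In the Gaussian model, $H=Y^\perp$, $Z_j$ is the projection of $V_j$ on $H$, and $\alpha_j=1+\tau g_j/h$.
- In the mixture model, $H$ consists of the vectors supported on the rows with $\eta_i=1$, $Z_j=V_j$ and $\alpha_j=1$.

Let $Z$ have columns $Z_j$. Whp $n/3\le\dim H\le n$, all $\alpha_j\in[1/2,2]$, and
$$
\|sY+z\|^2\ge c(ns^2+\|z\|^2)\qquad\text{for all }s\in\mathbb R,\ z\in H. \tag{6}
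$$
In the mixture model, (6) holds because $\|Y_0\|\asymp\|Y_1\|\asymp\sqrt n$.

Remove from $(V_j,V_j')$ its component along $(0,Y_1')$ and, in the Gaussian model only, its component along $(Y,0)$. The squared norm $Q_j$ of the remainder is $\chi^2_k$ with $k\asymp n$. In the Gaussian model $k=N-2$. Put $\zeta_j=\Phi^{-1}(F_k(Q_j))$ and $D=h'^2+\tau^2k$, and define
$$
\begin{aligned}
\text{Gaussian model:}&\quad \xi_j=(g_j,g_j',\zeta_j),& a&=\big(D/h,\,-h',\,-\tau\sqrt{k/2}\big),\\
\text{mixture model:}&\quad \xi_j=(g_j',\zeta_j),& a&=\big(-h',\,-\tau\sqrt{k/2}\big).
\end{aligned}
$$
In both models the $\xi_j$ are independent standard Gaussian vectors. The directions $Z_j/\|Z_j\|$ are independent and uniform on the sphere of $H$. They are also independent of $(\xi_j,\alpha_j,\|Z_j\|)_{j\le p}$. Whp $c\tau\sqrt n\le\|a\|\le C\sqrt n$.

Define $t$ by $1-\Phi(t)=4n/p$, so that $t\sim\sqrt{2L}\to\infty$. Finally, let
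$$
d=\frac a{\|a\|},\quad T_j=t(\langle d,\xi_j\rangle-t),\quad
\bar w^2=\frac{\|Y\|^2+\|Y'\|^2+\tau^2k}N,\quad
\varepsilon=\frac{\tau\|a\|}{N\bar wt},\quad w_*=\bar w-\varepsilon t^2 .
$$
Whp $1-o(1)\le\bar w\le C$ and $w_*=\bar w+o(1)$. Superscripts $\pm$ denote positive and negative parts.

The first lemma writes the penalty weight of a feature as a linear function of its training column, less a discount $\varepsilon T_j$.

**Lemma 7.** *Whp there is $\psi\in\mathbb R^n$ with $\|\psi\|=O(n^{-1/2})$ such that, uniformly in $1\le j\le p$,*
$$
w_j=\langle\psi,X_j\rangle-\varepsilon T_j+O(\varepsilon),\qquad\langle\psi,X_j\rangle\ge\tfrac12 .
$$
*Moreover, $w_j=\bar w+O(\sqrt{\log p/n})$ and $|T_j|=O(t\sqrt{\log p})$. In the Gaussian model, $\psi=w_*Y/h^2$.*

*Proof.* By Gaussian and chi-squared tail bounds, whp all $\|\xi_j\|$, $|g_j|$ and $|Q_j-k|/\sqrt k$ are $O(\sqrt{\log p})$. This gives the bound on $T_j$. Expanding the square and using (T1),
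$$
Nw_j^2=N\bar w^2+2\tau(hg_j+h'g_j')+\tau^2\sqrt{2k}\,\zeta_j+O(\tau^2\log p).
$$
Taking square roots gives
$$
w_j=\bar w+\frac\tau{N\bar w}\Big(hg_j+h'g_j'+\tau\sqrt{k/2}\,\zeta_j\Big)+O\Big(\frac{\tau^2\log p}N\Big). \tag{7}
$$
In particular $w_j=\bar w+O(\sqrt{\log p/n})$. The remainder in (7), divided by $\varepsilon$, is $O(t\log p/\sqrt n)=o(1)$ by (A). Note also that $\tau\langle a,\xi_j\rangle/(N\bar w)=\varepsilon T_j+\varepsilon t^2$.

In the Gaussian model $N\bar w^2=h^2+D$, so (7) becomes
$$
w_j=\bar w\alpha_j-\varepsilon t^2-\varepsilon T_j+O(\varepsilon).
$$
Since $t^2|\alpha_j-1|=o(1)$, the first two terms equal $w_*\alpha_j+O(\varepsilon)$. Finally, $w_*\alpha_j=\langle\psi,X_j\rangle$.

In the mixture model, (7) becomes $w_j=w_*+\tau hg_j/(N\bar w)-\varepsilon T_j+O(\varepsilon)$. The first two terms equal $\langle\psi,X_j\rangle$ for
$$
\psi=\frac{Y_1}{N\bar w}+\Big(w_*-\frac{h^2}{N\bar w}\Big)\frac{Y_0}{\|Y_0\|^2}.
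$$
In both models $\|\psi\|=O(n^{-1/2})$ and $\langle\psi,X_j\rangle=\bar w+o(1)$. $\square$

**Lemma 8.** *Each of the following holds whp.*

*(a) $\sum_j(T_j^+)^2\le9n$ and $\sum_je^{-2T_j^-}\le13n$.*

*(b) For a given unit vector $d_\perp$ orthogonal to $d$,*
$$
\sum_j\{(|\langle d_\perp,\xi_j\rangle|-1-2T_j^-)^+\}^2\le13n .
$$

*(c) There is $b^\circ\ge0$, supported on $\{j:T_j\ge0\}$, with $\sum_j\alpha_jb_j^\circ=1$ and $Xb^\circ=Y$.*

*(d) Given a constant $M$, there is a constant $\nu>0$ such that $\|Zu\|\ge c\sqrt n\|u\|$ for all $u$ satisfying*
$$
\|u\|_1\le\nu\sqrt n\|u\|,\qquad\sum_j|u_j|T_j^-\le M\sqrt n\|u\| . \tag{8}
$$

*Proof.* For $s\ge t$ and $x\ge0$ we have $\varphi(s+x/t)\le e^{-x}\varphi(s)$. Hence $\Pr(T_j\ge x)\le4ne^{-x}/p$. This gives $\mathbb E(T_j^+)^2\le8n/p$ and $\mathbb E(T_j^+)^4=O(n/p)$. Next, for $t\ge1$,
$$
\mathbb Ee^{-2T_j^-}=\frac{4n}p+\int_0^\infty\varphi(t-x)e^{-2tx}\,dx\le\frac{4n}p+\frac{\varphi(t)}t\le\frac{12n}p .
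$$
Both sums in (a) have variance $O(n)$, so Chebyshev's inequality proves (a).

For a standard Gaussian $\gamma$ and $x\ge0$,
$$
\mathbb E\{(|\gamma|-x)^+\}^2\le e^{-x^2/2},\qquad\mathbb E\{(|\gamma|-x)^+\}^4\le3e^{-x^2/2}. \tag{9}
$$
The variable $\langle d_\perp,\xi_j\rangle$ is independent of $T_j$. So the sum in (b) has mean at most $12n$ and variance $O(n)$, which proves (b).

Whp at least $3n$ indices have $T_j\ge0$. This index set is independent of the directions of the $Z_j$. By (T2), whp some convex combination of the corresponding $Z_j$ vanishes. Normalizing its coefficients proves (c).

For (d), replace the length of each $Z_j$ by an independent copy. The resulting matrix $\tilde Z$ is standard Gaussian on $H$ and independent of the $T_j$. Whp no length changes by more than a factor of two. Thus $Zu=\tilde Z\tilde u$ with $|u_j|/2\le|\tilde u_j|\le2|u_j|$, and $\tilde u$ satisfies (8) with constants $4\nu$ and $4M$.

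Let $\mathcal U$ be the set of unit vectors satisfying (8) with these larger constants. For $u\in\mathcal U$ and $q>0$,
$$
\langle\gamma,u\rangle\le\sum_j|u_j|\Big(|\gamma_j|-q-\frac{2T_j^-}q\Big)^++\Big(4q\nu+\frac{8M}q\Big)\sqrt n .
$$
Condition on the $T_j$. By Cauchy–Schwarz, (9) and (a),
$$
\mathbb E\sup_{u\in\mathcal U}\langle\gamma,u\rangle\le\Big(\sqrt{13}\,e^{-q^2/4}+4q\nu+\frac{8M}q\Big)\sqrt n .
$$
Choose $q$ large and then $\nu$ small, so that this is at most $\sqrt n/4$. Since $\dim H\ge n/3$, (T3) proves (d). $\square$

The next lemma is the main step. It shows that the Lasso spreads its weight over many features, and that their vectors $\xi_j$ lie, on average, within a bounded distance of $td$.

**Lemma 9.** *Fix $C_0$. Whp the following holds simultaneously for all $\lambda>0$, $\Gamma\in[0,2]$ and $P\in\mathbb R^n$ with*
$$
n\lambda\varepsilon\le C_0\tau^2,\qquad\|P\|^2\le C_0n\lambda\varepsilon .
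$$
*If $b\in\mathbb R^p$ minimizes (1) with the response $Y$ replaced by $\Gamma Y+n\lambda\psi+P$, then*
$$
\sum_j\alpha_jb_j=\Gamma+O(\tau/\sqrt n),\qquad\|b\|=O(n^{-1/2}),\qquad\sum_j|b_j|\,\|\xi_j-td\|=O(1).
$$

*Proof.* Write $|b_j|=b_j+2b_j^-$, apply Lemma 7 and complete the square. Up to an additive term that does not depend on $b$, the objective is
$$
\frac1{2n}\|\Gamma Y+P-Xb\|^2+\lambda\Big\{2\sum_jb_j^-\langle\psi,X_j\rangle-\varepsilon\sum_j|b_j|T_j+O(\varepsilon\|b\|_1)\Big\}.
$$
At $\Gamma b^\circ$ this is at most $C\lambda\varepsilon$, so the same is true at the minimizer.

Put $R=\|\Gamma Y-Xb\|^2/n$. The first term of the objective is at least $R/4-C\lambda\varepsilon$. Dividing by $\lambda\varepsilon$, we obtain
$$
\frac R{4\lambda\varepsilon}+\frac{\|b^-\|_1}\varepsilon+\sum_j|b_j|T_j^-\le\sum_j|b_j|T_j^++C(1+\|b\|_1). \tag{10}
$$
Also, by (6),
$$
\Big(\Gamma-\sum_j\alpha_jb_j\Big)^2+\frac{\tau^2}n\|Zb\|^2\le CR . \tag{11}
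$$

*The $\ell_1$ norm.* The right side of (10) is at most $Ct\sqrt{\log p}\,(1+\|b\|_1)$. Both $\varepsilon t\sqrt{\log p}$ and $\lambda\varepsilon t\sqrt{\log p}$ tend to zero. Hence $R+\|b^-\|_1=o(1+\|b\|_1)$. On the other hand, (11) gives
$$
\|b\|_1\le2\sum_j\alpha_jb_j+8\|b^-\|_1\le C(1+\sqrt R+\|b^-\|_1).
$$
Together these imply $\|b\|_1=O(1)$.

*The $\ell_2$ norm.* Put $A=\sqrt n\|b\|$. By Lemma 8(a), $\sum_j|b_j|T_j^+\le3A$. Then (10), (11) and $n\lambda\varepsilon\le C_0\tau^2$ give
$$
\sum_j|b_j|T_j^-\le C(1+A),\qquad R\le\frac{C\tau^2(1+A)}n,\qquad\|Zb\|^2\le C(1+A). \tag{12}
$$
Apply Lemma 8(d) with $M=2C$. If $A\ge\max(1,\|b\|_1/\nu)$, then $b$ satisfies (8), and so $c^2A^2\le C(1+A)$. Thus $A=O(1)$ in every case. The first two claims now follow from (11) and (12).

*The location.* In the direction $d$,
$$
\sum_j|b_j|\,|\langle d,\xi_j\rangle-t|=t^{-1}\sum_j|b_j||T_j|=O(1).
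$$
For each of the at most two vectors $d_\perp$ completing $d$ to an orthonormal basis, Lemma 8(b) gives
$$
\sum_j|b_j|\,|\langle d_\perp,\xi_j\rangle|\le\sqrt{13n}\,\|b\|+\|b\|_1+2\sum_j|b_j|T_j^-=O(1).
$$
This proves the third claim. $\square$

### Proof of Theorem 1

We first derive formulas that hold in the Gaussian model for any $m\ge1$ and bounded $\tau$. Put
$$
B=\sum_jb_j,\qquad\Delta=\frac{\tau t}{\|a\|},\qquad\tilde\lambda=\frac{n\lambda w_*}{h^2},
$$
and suppose that $\lambda=O(\Delta)$. Then $n\lambda\varepsilon=O(\tau^2\lambda/\Delta)=O(\tau^2)$. Since $\Delta=O(t/\sqrt n)$, we also have $\tilde\lambda\to0$.

As $n\lambda\psi=\tilde\lambda Y$, Lemma 9 applies with $\Gamma=1-\tilde\lambda$ and $P=0$. It gives $\sum_jb_j\xi_j=Btd+O(1)$. Using $B=\sum_j\alpha_jb_j-(\tau/h)\sum_jb_jg_j$, we get
$$
1-B=\tilde\lambda+\frac{B\Delta D}{h^2}+O(\tau/\sqrt n). \tag{13}
$$
Since $\Delta D/h^2\le\tau t/h\to0$, it follows that $B\to1$. The generalization error is
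$$
e_{\rm gen}=(1-B)^2+\tau^2\|b\|^2=(1-B)^2+O(\tau^2/n). \tag{14}
$$

Let $Z_j'$ be the component of $V_j'$ orthogonal to $Y'$. The component of the validation residual along $Y'/h'$ is $h'(1-B)-\tau\sum_jb_jg_j'$. Therefore
$$
m\,e_{\rm val}=\{h'(1-B+B\Delta)+O(\tau)\}^2+\tau^2\Big\|\sum_jb_jZ_j'\Big\|^2 . \tag{15}
$$

Now take the parameters of Theorem 1. In probability,
$$
\frac{h^2}N\to\theta,\qquad\frac{h'^2}N\to1-\theta,\qquad w_*\to\rho^{-1/2},\qquad\frac D{h^2}\to\frac{1-\rho\theta}{\rho\theta}.
$$
Hence $\|a\|^2=D^2/h^2+h'^2+\tau^2k/2\sim nW/(\rho\theta)^2$, where
$$
W=(1-\rho\theta)^2+\rho^2\theta(1-\theta)+\tfrac12\rho\theta(1-\rho)=1-\tfrac12\rho\theta(3-\rho).
$$
Put $s_n=\sqrt{2L/(\rho n)}$. Then $\Delta/s_n\to\rho\theta\kappa$ and $\tilde\lambda/s_n\to\ell$. In particular, the condition $\lambda=O(\Delta)$ holds. Since $L\to\infty$, (13) yields
$$
\frac{1-B}{s_n}\to\ell+(1-\rho\theta)\kappa,\qquad\frac{1-B+B\Delta}{s_n}\to\ell+\kappa .
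$$

It remains to bound the last term of (15). The vector $b$ depends on the $Z_j'$ only through their lengths. Condition on everything except their directions. The conditional mean of that term is $\tau^2\sum_jb_j^2\|Z_j'\|^2$. This is $O(1)$ whp, because $\|b\|^2=O(1/n)$ and $\max_j\|Z_j'\|^2=O(m)$. So the term contributes $O_P(1/m)=o_P(s_n^2)$ to $e_{\rm val}$. The theorem follows from (14) and (15). $\square$

### Proof of Theorem 3

In both parts $\tau\sqrt k=O(n^{-1/2})$, while $h'\ge n^{-1/4}$ whp. Thus $D\asymp h'^2$ and $\|a\|\asymp h'$.

(a) We have $\lambda\le\tau/\sqrt n=O(\Delta)$, so (13)–(15) apply. By (13),
$$
-\frac{C\tau}{\sqrt n}\le1-B\le C\tau\Big(\frac1{\sqrt n}+\frac{th'}n\Big).
$$
Whp $h'^2\le2m+\sqrt n$, and $L\le\sqrt n$ for large $n$. So (14) gives $e_{\rm gen}\le C\tau^2(1/n+Lm/n^2)$. Since $h'\Delta\ge c\tau t$ and $t\to\infty$, (15) gives $e_{\rm val}\ge c\tau^2L/m$. Dividing proves (a).

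(b) Here $\lambda=O(\varepsilon)$ and $n\lambda\varepsilon=O(\tau^2)$. Take $\Gamma=1$ and $P=-n\lambda\psi$, so that $\|P\|^2=O(n\lambda^2)=O(n\lambda\varepsilon)$. Lemma 9 gives $B=1+O(\tau/\sqrt n)$ and
$$
e_{\rm gen}=(1-B)^2+\tau^2\|b\|^2/2=O(\tau^2/n).
$$
The component of the validation residual along $Y_1'/h'$ is
$$
h'(1-B)-\tau\sum_jb_jg_j'=\frac{B\tau th'}{\|a\|}+O(\tau)\ge c\tau t . \tag{16}
$$
Hence $e_{\rm val}\ge c\tau^2L/m$, which proves (b). $\square$

### Proof of Theorem 4

We first consider a single fit. This may be a fold of the incorrect pipeline, a fold of the correct pipeline, or the final fit. The last two correspond to $m=0$ in the common setup, with $N$ in place of $n$ for the final fit. In all cases $\varepsilon\asymp1/(t\sqrt n)$. We assume $c_0\le1$. The constants in Steps 1–3 do not depend on $c_0$.

Let $V_0=((1-\eta_i)v_{i0})_{i\le n}$, so that $X_0=Y+\delta V_0$. Write the solution as $(b_0,b)$ with $b\in\mathbb R^p$, and put
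$$
G=\sum_{j\ge1}b_j,\qquad B=b_0+G,\qquad S^2=(1-B)^2+\delta^2b_0^2 .
$$
Since $e_{\rm gen}=(1-B)^2+\delta^2b_0^2/2+\|b\|^2/2$, we have
$$
S^2/2\le e_{\rm gen}\le S^2+\|b\|^2. \tag{17}
$$
The training residual is $r=r_0+r_1$, where
$$
r_0=(1-B)Y_0-\delta b_0V_0,\qquad r_1=(1-B)Y_1-Vb
$$
have disjoint supports.

Let $w_{\min}$ and $w_{\max}$ be the extreme values of $w_1,\dots,w_p$. The following hold whp:

- $\|Y_0\|^2$ and $\|V_0\|^2$ are $(1/2+o(1))n$, and $|\langle Y_0,V_0\rangle|\le\sqrt n\log n$. Hence $\|r_0\|^2=(1/2+o(1))nS^2$.
- $w_0=1+o(1)$ and $w_{\min}=\sqrt{3/2}+o(1)$. Hence $w_{\min}-w_0\ge1/5$.
- $w_{\max}-w_{\min}=O(\sqrt{\log p/n})$.

Neither these events nor the event of Lemma 9 depend on $\lambda$. So Steps 1–3 hold whp for all the indicated $\lambda$ at once.

**Step 1.** *For every $\lambda>0$, $e_{\rm gen}\ge c\min(\delta^2,\lambda^2/\delta^2)$.*

By (17) we may assume $S<\delta/4$, which implies $G\ge1/2$. The optimality conditions give
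$$
\langle r,GY+Vb\rangle=n\lambda\sum_{j\ge1}w_j|b_j|\ge n\lambda w_{\min}G .
$$
Moreover,
$$
\langle r,Vb\rangle=\langle(1-B)Y_1-Vb,Vb\rangle\le(1-B)^2h^2/4\le nS^2 .
$$
Hence $\langle r,Y\rangle/n\ge\lambda w_{\min}-2S^2$. The optimality condition for $b_0$ gives $\langle r,Y\rangle+\delta\langle r_0,V_0\rangle\le n\lambda w_0$. Subtracting, we find
$$
\lambda/5\le2S^2+C\delta S\le C\delta S .
$$
The claim follows from (17).

**Step 2.** *There are $c_1,c_2>0$ such that, for $\lambda\le c_1\delta^2$, we have $e_{\rm gen}\le C(\lambda^2/\delta^2+1/n)$. For these $\lambda$, each fold of the incorrect pipeline has $e_{\rm val}\ge c_2L/N$.*

Compare the objective with its value at $(0,b^\circ)$, which is at most $\lambda w_{\max}$. Since $\|b\|_1\ge1-|1-B|-|b_0|$,
$$
\frac{\|r\|^2}{2n}\le\lambda(w_{\max}-w_{\min})+C\lambda(|1-B|+|b_0|).
$$
The left side is at least $cS^2$, and $|1-B|+|b_0|\le2S/\delta$. Therefore
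$$
S^2\le C\Big(\frac{\lambda^2}{\delta^2}+\lambda\sqrt{\frac{\log p}n}\Big). \tag{18}
$$
For $c_1$ small enough, this implies $|b_0|\le1/2$ and $S^2\le C\lambda$.

With $b_0$ held fixed, $b$ is a Lasso solution for the response $(1-b_0)Y-\delta b_0V_0$. Let $V_0^\parallel$ be the projection of $V_0$ on $Y_0$, so that $\|V_0^\parallel\|=O(\log n)$. The difference $V_0-V_0^\parallel$ is orthogonal to $X_1,\dots,X_p$, and can be dropped from the response. We may therefore take
$$
\Gamma=1-b_0,\qquad P=-\delta b_0V_0^\parallel-n\lambda\psi
$$
in Lemma 9. To check its hypotheses, note that $\lambda=O(\log p/n)$. By (A) we have $\lambda=O(\varepsilon)$, $n\lambda\varepsilon=O(1)$ and
$$
\|P\|^2\le C(\lambda\log^2n+n\lambda^2)=O(n\lambda\varepsilon).
$$

The lemma gives $\|b\|^2=O(1/n)$. The last term of (18) is also $O(1/n)$ by (A). Now (17) proves the bound on $e_{\rm gen}$.

The lemma also gives $G=\Gamma+O(n^{-1/2})$, so $1-B=O(n^{-1/2})$. In a fold of the incorrect pipeline, $h'\asymp\|a\|\asymp\sqrt n$. Since $x_0=y$ when $\eta=1$, the calculation in (16) applies. The validation residual has component $Gth'/\|a\|+O(1)\ge ct$ along $Y_1'/h'$. This proves the bound on $e_{\rm val}$.

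**Step 3.** *For $3\delta^2\le\lambda\le6\delta^2$, each fold of the incorrect pipeline has $e_{\rm val}\le\delta^2$.*

Consider the candidate $b=0$, $b_0=(\langle X_0,Y\rangle-n\lambda w_0)/\|X_0\|^2$. It satisfies $\langle r,X_0\rangle=n\lambda w_0$ and
$$
1-b_0=O(\delta^2+\delta\log n/\sqrt n)=o(\delta).
$$
Here $r=(1-b_0)Y-\delta b_0V_0$ and $X_j-X_0=V_j-\delta V_0$, with $V_j\perp V_0$. Uniformly in $j\ge1$,
$$
\frac{\langle r,X_j\rangle}n
=\lambda w_0+\frac{(1-b_0)\langle Y,V_j-\delta V_0\rangle+\delta^2b_0\|V_0\|^2}n
=\lambda w_0+\big(\tfrac12+o(1)\big)\delta^2 .
$$
This lies strictly between $0$ and $\lambda w_j$, because $\lambda(w_j-w_0)\ge3\delta^2/5$. So the candidate satisfies the optimality conditions, strictly for $j\ge1$, and is the unique solution. Its validation error is $(1/2+o(1))\delta^2$.

**The incorrect pipeline.** Choose $c_0<\min(1,c_2)$. The grid contains a point of $[3\delta^2,6\delta^2]$, where the cross-validation error is at most $c_0L/N$ by Step 3. By Step 2, the selected penalty must exceed $c_1\delta^2$. Step 1, applied to the final fit, gives $e_{\rm gen}\ge c\delta^2$, as required.

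**The correct pipeline.** Given the training folds, the validation residuals are independent copies of a linear form. By (19) below and Bernstein's inequality, $e_{\rm val}/e_{\rm gen}\in[1/2,2]$ with probability at least $1-2e^{-cm}$. Whp this holds for all $K$ folds and all grid points.

The smallest grid point is at most $1/N$. By Step 2, its cross-validation error is $O(1/N)$. Step 1 then shows that the selected penalty $\hat\lambda$ satisfies $\min(\delta^2,\hat\lambda^2/\delta^2)=O(1/N)$. Since $N\delta^2\to\infty$, it follows that $\hat\lambda=O(\delta/\sqrt N)=o(\delta^2)$. Step 2, applied to the final fit, gives $e_{\rm gen}=O(1/N)$. $\square$

### Proof of Proposition 5

We use the usual covering argument for sparse vectors (see Baraniuk et al., 2008). Let $f$ be a linear form with $\mathbb Ef^2=1$, and let $\gamma$ be an independent standard Gaussian. By (5),
$$
\mathbb E\exp(f^2/8)=\mathbb E\exp(\gamma f/2)\le\mathbb E\exp(\gamma^2/4)=\sqrt2. \tag{19}
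$$
So the sum of $f^2$ over the validation set exceeds $8x+4m\log2$ with probability at most $e^{-x}$.

For each set of $n$ features, consider the subspace of $L^2$ spanned by these features and $y$. Its unit sphere has a $1/2$-net with at most $5^{n+1}$ points. There are at most $(ep/n)^n$ such subspaces. Take
$$
x=n+(n+1)\log5+n\log(ep/n).
$$
With probability at least $1-e^{-n}$, the bound $8x+4m\log2$ holds at every point of every net.

The supremum of a seminorm on a unit sphere is at most twice its maximum on a $1/2$-net. Applying this to the form $y-\mathbf xb$ gives
$$
m\,e_{\rm val}\le4(8x+4m\log2)\,e_{\rm gen}.
$$
The result follows because $m\le n\le p$. $\square$
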